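\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Drift estimation and density estimation]{Non-parametric drift estimation from low-frequency data: a dimension-free reduction to density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

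\subjclass[2020]{Primary: 62G20, Secondary: 62M05, 60J60}

\keywords{Drift coefficient; Kullback-Leibler divergence; Low-frequency observations; Posterior contraction rate; Sample complexity; Stochastic differential equation}

\begin{abstract}
We study a stochastic differential equation on $\R^d$ with a Lipschitz gradient drift, observed at a fixed time step. We prove that the Kullback-Leibler divergence between the transition laws of two such equations is at most a constant times the divergence between their invariant laws. The constant depends only on the product of the time step and the Lipschitz constant, and not on the dimension, the smoothness or the mixing rate. Together with a construction of robust tests, this shows that the prior mass and entropy conditions of i.i.d.\ density estimation yield posterior contraction rates for the diffusion. In particular we obtain minimax contraction rates for unbounded drifts on $\R^d$. Under a Poincar\'e inequality, we also show that over an arbitrary class of such drifts of Hellinger diameter at most one, a discretely observed path and an independent sample from the invariant law have the same sample complexity, up to dimension-free constants.
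\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $X$ solve the stochastic differential equation
\begin{equation}
\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t
\end{equation}
in $\R^d$, where $W$ is a Brownian motion and the drift $b=-\nabla V_b$ is Lipschitz and possibly unbounded. We start $X$ from its invariant law $\mu_b$, which has density $\pi_b\propto e^{-2V_b}$, and write $P_b$ for the law of the process and $p_b(t,x,y)$ for its transition densities. The data $X^{(n)}=(X_0,X_\Delta,\ldots,X_{n\Delta})$ are generated by an unknown drift $b_0$, and the step $\Delta>0$ is fixed. A prior $\Pi$ on the drift gives the posterior
\begin{equation}
\label{bayes}
\Pi(\dd b\mid X^{(n)})\propto \pi_b(X_0)\prod_{i=1}^n p_b(\Delta,X_{(i-1)\Delta},X_{i\Delta})\,\Pi(\dd b).
\end{equation}

\cite{gs}, building on the scalar results of \cite{meulen}, proved that \eqref{bayes} is consistent in a weak topology; see \cite{koskela} for an extension to jump diffusions. They asked for stronger topologies and for contraction rates, and identified one obstacle. The general theory of \cite{gv07} requires robust tests, and the tests of \cite{birge83} for Markov chains need two-sided bounds on the transition densities that fail on $\R^d$. There is also a second obstacle. Prior mass has to be measured by the divergence
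\begin{equation}
\label{kldef}
\KL(b_0,b)=\iint \pi_{b_0}(x)p_{b_0}(\Delta,x,y)\log\frac{p_{b_0}(\Delta,x,y)}{p_b(\Delta,x,y)}\,\dd x\,\dd y,
\end{equation}
which is not explicit. The papers above replace it by the Girsanov bound $\KL(b_0,b)\le\frac{\Delta}{2}\|b-b_0\|_{2,\mu_{b_0}}^2$. This credits the discrete sample with all the information in the continuous path, and so loses one derivative.

Later progress on low-frequency rates has concentrated on compact state spaces. \cite{ghr} found the minimax rates for scalar reflected diffusions, and \cite{ns} obtained the corresponding posterior contraction rates. \cite{nickl} treated the diffusivity of a reflected diffusion in a bounded convex domain of $\R^d$. His Theorem 11, which controls the information distance by a negative Sobolev norm of the parameter, is the closest predecessor of our main result. These works cover unknown diffusion coefficients, which we do not. Their information bounds use transition densities that are bounded away from zero and infinity, and the constants depend on the domain, the dimension and smoothness norms. For continuous records on the torus see \cite{nr} and \cite{gr}.

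Our starting point is a side remark in \cite{gs}: in their model the invariant density determines the drift. Drift estimation is thus a form of density estimation, and one may ask whether the two problems are equally hard. It is to be expected that a mixing path is about as informative as an independent sample, at the least. The converse is less clear, because transitions might reveal features that are almost invisible in the marginal law. Without the gradient structure or the Lipschitz bound they do, see Remark \ref{remsharp}. We show that for $K$-Lipschitz gradient drifts they cannot:
\begin{equation}
\label{headline}
\KL(b_0,b)\le 87\,\lceil 10K\Delta\rceil\int\pi_{b_0}\log\frac{\pi_{b_0}}{\pi_b}.
\end{equation}
This holds in every dimension, needs no convexity or spectral gap, and does not require $b$ to be close to $b_0$. To the best of our knowledge no inequality of this type was known. We also determine $\KL(b_0,b)$ up to factors that depend only on $K\Delta$.

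Inequality \eqref{headline} removes the transition densities from prior mass calculations and from minimax lower bounds, for all model classes at once. We combine it with tests of the kind that \cite{gs} asked for, and obtain a general contraction theorem that covers their multidimensional model. We then show that the path and the independent sample have the same sample complexity, even over classes for which that complexity is unknown.

The proof of \eqref{headline} is probabilistic. It converts a coupling estimate into an entropy estimate by a Harnack inequality, an idea we take from \cite{atw} and \cite{ac}. Applied forward in time only, this method loses a logarithmic factor near the endpoint; compare the logarithmic term in Theorem 1.2 of \cite{ac}. We avoid the loss by changing the drift on the two halves of the time interval separately, and treating the second half in reversed time.

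Section \ref{sec:kl} contains the information inequality, Section \ref{sec:post} the results on posterior contraction, and Section \ref{sec:minimax} the comparison of sample complexities. Section \ref{discussion} is a short discussion. The proofs are in Section \ref{proofs}, and the auxiliary lemmas in Appendices \ref{appA} and \ref{appB}.

\section{Reduction to density estimation: Kullback-Leibler divergence}
\label{sec:kl}

We write $\D(P\|Q)$ for the Kullback-Leibler divergence between probability measures, and $|\cdot|$ for the Euclidean norm.

\begin{defin}
\label{class}
For $K>0$, the family $\X(K)$ consists of the drifts $b=-\nabla V_b$ such that
\begin{enumerate}[(a)]
\item $V_b\in\mathcal{C}^2(\R^d)$ and $\|\nabla^2V_b(x)\|_{op}\le K$ for all $x$;
\item $\int(1+|x|^4)e^{-2V_b(x)}\dd x<\infty$.
\end{enumerate}
We put $\X=\bigcup_{K>0}\X(K)$.
\end{defin}

\begin{rem}
\label{remfacts}
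We use the following standard facts, see \cite{bgl}. For $b\in\X$, equation \eqref{sde} has a unique strong solution with positive transition densities, and it is ergodic and reversible with respect to $\mu_b$. Its transition operators are $P^b_t=e^{t\mathcal{L}_b}$, where $-\mathcal{L}_b$ is the non-negative self-adjoint operator in $L_2(\mu_b)$ given by the form $\frac12\int|\nabla f|^2\dd\mu_b$ on the weighted Sobolev space $W^{1,2}(\mu_b)$. The multidimensional class of \cite{gs}, in which $|b(x)|\le K_1(1+|x|)$ and $|\partial_jb_i|\le K_2$, is contained in $\X(dK_2)$. \qed
\end{rem}

The following is our main result.

\begin{thm}
\label{thmkl}
Let $b_0,b\in\X(K)$ and $m=\lceil 10K\Delta\rceil$. Then
\begin{equation}
\label{main}
\KL(b_0,b)\le 87m\,\D(\mu_{b_0}\|\mu_b).
\end{equation}
Moreover, with $u=V_{b_0}-V_b$ and $\mathcal{E}_\Delta=\ex_{b_0}[(u(X_\Delta)-u(X_0))^2]$,
\begin{equation}
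\label{twosided}
\frac{\mathcal{E}_\Delta}{11m}\le\KL(b_0,b)\le 31m\,\mathcal{E}_\Delta.
\end{equation}
\end{thm}

Let $P_b^{(n)}$ be the law of $X^{(n)}$. By the chain rule and \eqref{main}, for $n\ge1$,
\begin{equation}
\label{sample}
\D(P_{b_0}^{(n)}\|P_b^{(n)})=\D(\mu_{b_0}\|\mu_b)+n\KL(b_0,b)\le 88mn\,\D(\mu_{b_0}\|\mu_b).
\end{equation}

\begin{rem}
For a continuous record, Girsanov's theorem gives half the expected quadratic variation of $u(X)$ over $[0,\Delta]$. By \eqref{twosided}, for a discrete record one replaces the quadratic variation by the squared increment. Since $\mathcal{E}_\Delta\le2\Var_{\mu_{b_0}}(u)$, no derivative of $u$ has to be small. We also record that by Hoeffding's lemma
\begin{equation}
\label{hoeffding}
\D(\mu_{b_0}\|\mu_b)=\log\int e^{2u}\dd\mu_{b_0}-2\int u\,\dd\mu_{b_0}\le2\|u\|_\infty^2.
\end{equation}
\qed
\end{rem}

\begin{rem}
\label{remsharp}
Neither structural assumption can be dropped from \eqref{main}. In the plane, let $J$ be the rotation by a right angle. The drifts $-x$ and $-x+aJx$ have the same invariant law, but different transition laws unless $a\Delta\in2\pi\mathbb{Z}$.

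Next, on the line, let $V_{b_0}(x)=x^2/2$ and $V_b(x)=x^2/2+a\phi(a^2x)$, where $\phi$ is smooth and $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. Then $\D(\mu_{b_0}\|\mu_b)=O(1/a)$ as $a\to\infty$. Let $f$ rise linearly from $0$ to $1$ on $[-a^{-2},a^{-2}]$ and be constant on either side. Then
\[
P_b(X_0<-1,X_\Delta>1)\le\ex_b[(f(X_\Delta)-f(X_0))^2]\le\Delta\int(f')^2\dd\mu_b=O(a^2e^{-2a}).
\]
Since $\pi_b/\pi_{b_0}\to1$ uniformly on $(-\infty,-1)$, it follows that $\KL(b_0,b)\to\infty$. \qed
\end{rem}

\section{Reduction to density estimation: posterior contraction}
\label{sec:post}

In the class of \cite{gs} the mixing rate is not uniform: a drift may have a deep and distant well that the data never visit. To cover such classes we allow the loss to be measured on a window $F$.

\begin{defin}
\label{window}
Let $F\subset\R^d$ be open and non-empty, and put $\mu_b^F=\mu_b(\cdot\mid F)$. For $\Lambda>0$, the family $\mathcal{P}(F,\Lambda)$ consists of the $b\in\X$ such that
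\[
\Var_{\mu_b^F}(f)\le\Lambda\int|\nabla f|^2\dd\mu_b^F\quad\text{for all }f\in W^{1,2}(\mu_b).
\]
We let $H_F(b,b')$ be the Hellinger distance between $\mu_b^F$ and $\mu_{b'}^F$, that is, the $L_2$-distance between their root densities, and write $H=H_{\R^d}$. Finally,
\[
\theta=\min\Big\{1,\frac{\Delta}{2\Lambda}\Big\},\qquad S_n=\sum_{i=0}^n1_F(X_{i\Delta}).
\]
\end{defin}

\begin{rem}
\label{remwindow}
If $F$ is a ball and $|b(x)|\le K_1(1+|x|)$, the density of $\mu_b^F$ is bounded above and below by constants that depend only on $F$ and $K_1$. Hence the whole multidimensional class of \cite{gs} lies in one $\mathcal{P}(F,\Lambda)$. One can take $F=\R^d$ for uniformly convex potentials and their uniformly bounded perturbations, with $\Lambda$ independent of $d$. \qed
\end{rem}

The next proposition provides the tests. For $F=\R^d$ we have $S_n=n+1$, and they are of the form required in formula (2.2) of \cite{gv07}.

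\begin{prop}
\label{tests}
Let $b_1,b_2\in\X$ and $\delta=H_F(b_1,b_2)>0$. There is an event $A$, depending on $X^{(n)}$, such that for all $k\ge0$ and $b\in\mathcal{P}(F,\Lambda)$,
\begin{align*}
P_b(A\cap\{S_n\ge k\})&\le e^{-\theta k\delta^2/1200}\quad\text{if }H_F(b,b_1)\le\delta/10,\\
P_b(A^c\cap\{S_n\ge k\})&\le e^{-\theta k\delta^2/1200}\quad\text{if }H_F(b,b_2)\le\delta/10.
\end{align*}
\end{prop}

We take the likelihood in \eqref{bayes} to be jointly measurable in $b$ and the data, and the sets of drifts below to be measurable. We denote covering numbers by $\mathcal{N}$.

\begin{assump}
\label{standing}
The true drift $b_0$ lies in $\X(K)\cap\mathcal{P}(F,\Lambda)$. For some $M\ge1$, some $\eps>0$ with $n\eps^2\ge1$, and some set $\mathcal{S}\subset\mathcal{P}(F,\Lambda)$, the prior $\Pi$ on $\X$ satisfies
\begin{enumerate}[(a)]
\item $\Pi(b\in\X(K):\D(\mu_{b_0}\|\mu_b)\le\eps^2)\ge e^{-Mn\eps^2}$;
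\item $\log\mathcal{N}(\sqrt{M}\eps,\mathcal{S},H_F)\le Mn\eps^2$;
\item $\Pi(\mathcal{S}^c)\le e^{-3Mn\eps^2}$.
\end{enumerate}
\end{assump}

These conditions concern only the prior induced on the invariant density. Apart from the restrictions to $\X(K)$ and $\mathcal{P}(F,\Lambda)$, they are the three conditions familiar from i.i.d.\ density estimation, see \cite{ggv} and Chapter 8 of \cite{gv17}.

\begin{thm}
\label{thmpost}
Let Assumption \ref{standing} hold, and put $\rho=\mu_{b_0}(F)$ and $m=\lceil10K\Delta\rceil$. Then
\[
\ex_{b_0}\Pi\Big(H_F(b,b_0)>100\sqrt{\frac{M}{\theta\rho}}\,\eps\;\Big|\;X^{(n)}\Big)\le\frac{91m}{M}+P_{b_0}(S_n<\rho n/2).
\]
The last term vanishes if $F=\R^d$, and tends to zero as $n\to\infty$ for any fixed $F$ and $b_0$.
\end{thm}

The bound is non-asymptotic, so $d$ and $\Pi$ may depend on $n$. We apply it first to smooth unbounded drifts, with the global $L_2(\mu_{b_0})$-loss.

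\begin{defin}
For an integer $s\ge1$ and $B\ge2$, the family $\mathcal{H}(s,B)$ consists of the gradient drifts $b\in\mathcal{C}^s$ such that $|b(0)|\le B$, all partial derivatives of orders $1,\ldots,s$ of the components of $b$ are bounded by $B$, and $b(x)\cdot x\le-|x|/B$ for $|x|\ge B$.
\end{defin}

Every drift in the multidimensional class of \cite{gs} belongs to some $\mathcal{H}(1,B)$.

\begin{cor}
\label{corholder}
Let $\eps_n=n^{-(s+1)/(2s+2+d)}$ and $b_0\in\mathcal{H}(s,B)$. Let $\Pi$ be a prior on $\mathcal{H}(s,B)$ such that $\Pi(H(b,b_0)\le\eps_n)\ge e^{-C_1n\eps_n^2}$ for some $C_1$ and all large $n$. Then for every $M_n\to\infty$,
\[
\ex_{b_0}\Pi\big(\|b-b_0\|_{2,\mu_{b_0}}>M_nn^{-s/(2s+2+d)}\mid X^{(n)}\big)\to0.
\]
There is a prior, not depending on $n$, for which this holds uniformly in $b_0\in\mathcal{H}(s,B)$. No estimator converges at a faster rate uniformly over $\mathcal{H}(s,B)$.
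\end{cor}

The Lipschitz bound is imposed only on the small ball in (a). Hence Theorem \ref{thmpost} also admits Gaussian priors, which the conditions of \cite{gs} exclude.

\begin{exam}
Let $\alpha>2+d/2$ and $\eps_n=n^{-\alpha/(2\alpha+d)}$. Let $G$ be the Mat\'ern process with reproducing kernel Hilbert space $W^{\alpha,2}(\R^d)$, and let $\zeta$ be smooth with compact support. With the rescaling of \cite{mnp}, define $\Pi$ by
\[
V_b(x)=|x|^2/2+w(x),\qquad w=\zeta G/(\sqrt{n}\eps_n).
\]
Suppose that $b_0$ corresponds to $w_0=\zeta g_0$ with $g_0\in W^{\alpha,2}(\R^d)$. By the small ball estimate in Lemma 3 of \cite{vz} and the Cameron-Martin formula, $\Pi(\|w-w_0\|_\infty\le\eps_n/2)\ge e^{-Cn\eps_n^2}$. Let $\mathcal{S}_R$ consist of those $w$ with $\|w\|_{\mathcal{C}^2}\le R$ that are within uniform distance $\eps_n$ of $\{\zeta g:\|g\|_{W^{\alpha,2}}\le R\}$. Borell's inequality gives $\Pi(\mathcal{S}_R^c)\le e^{-cR^2n\eps_n^2}$ for large $R$, and the uniform entropy of $\mathcal{S}_R$ at radius $4\eps_n$ is at most $CR^{d/\alpha}n\eps_n^2$; see Chapter 11 and Appendix C of \cite{gv17}. By \eqref{hoeffding}, condition (a) holds with $\eps=\eps_n$, a fixed $K$ and all large $M$. Conditions (b) and (c) hold for $F=\R^d$ and $\mathcal{S}=\mathcal{S}_R$ with $R$ a suitable multiple of $\sqrt M$. Since $\|w\|_\infty\le R$ on $\mathcal{S}_R$, one can take $\Lambda=e^{4R}$, which does not depend on $n$. Letting first $n$ and then $M$ tend to infinity, we get $\ex_{b_0}\Pi(H(b,b_0)>M_n\eps_n\mid X^{(n)})\to0$ for every $M_n\to\infty$. \qed
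\end{exam}

\section{Reduction to density estimation: sample complexity}
\label{sec:minimax}

\begin{defin}
For $\mathcal{B}\subset\X$ and $\eps>0$, let $n_{\mathrm{sde}}(\eps)$ be the least $n\ge1$ for which some estimator based on $X^{(n)}$ is, for every $b\in\mathcal{B}$, within Hellinger distance $\eps$ of $\mu_b$ with probability at least $3/4$. Define $n_{\mathrm{iid}}(\eps)$ in the same way, with $X^{(n)}$ replaced by $n+1$ independent draws from $\mu_b$. Both numbers may be infinite.
\end{defin}

\begin{thm}
\label{thmminimax}
Let $\mathcal{B}$ be any subset of $\X(K)\cap\mathcal{P}(\R^d,\Lambda)$ such that $H(b,b')\le1$ for all $b,b'\in\mathcal{B}$. Then for every $\eps>0$,
\begin{align*}
n_{\mathrm{iid}}(34\eps)&\le C(1+K\Lambda)(1+K\Delta)\,n_{\mathrm{sde}}(\eps),\\
n_{\mathrm{sde}}(34\eps)&\le C(1+K\Lambda)(1+\Lambda/\Delta)\,n_{\mathrm{iid}}(\eps),
\end{align*}
where $C$ is a numerical constant.
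\end{thm}

\begin{rem}
The class $\mathcal{B}$ may be defined by smoothness, sparsity, shape constraints or a neural network architecture; nothing is assumed about its entropy. The diameter condition is a localisation that keeps the invariant laws away from mutual singularity (the largest possible value of $H$ is $\sqrt2$). Lower bounds for density estimation that rest on pairwise Kullback-Leibler divergences carry over to the diffusion directly by \eqref{sample}, with neither the diameter condition nor the Poincar\'e inequality. \qed
\end{rem}

\section{Discussion}
\label{discussion}

For Lipschitz gradient drifts, the intractability of the transition densities need not enter the theory of convergence rates: prior mass, entropy and lower bounds can all be computed from the invariant laws. The comparison holds up to constants, and we do not claim asymptotic equivalence in the sense of Le Cam. It concerns a stationary path, and it says nothing about the cost of computation. For spin systems it is known that dynamics sampled far from equilibrium can be much more informative than independent draws, see \cite{dutt}.

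Remark \ref{remsharp} shows that the constant in \eqref{main} must grow with $K\Delta$, but we do not know whether linear growth is necessary. Our results do not cover an unknown dispersion coefficient, or the non-Lipschitz drifts that \cite{gs} allow in dimension one.

\section{Proofs}
\label{proofs}

We first fix notation for the proof of Theorem \ref{thmkl} and Appendix \ref{appA}. Let $b_0,b\in\X(K)$, and let $t>0$ satisfy
\begin{equation}
\label{smallt}
Kt\le1/20.
\end{equation}
We write $\mu_0,P^0_s$ for the invariant law and transition kernels of $b_0$, and $\mu,P_s$ for those of $b$. Put $h=b-b_0=\nabla u$. Then $\|\nabla h\|_{op}\le2K$ and $\dd\mu/\dd\mu_0\propto e^{2u}$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L_2(\mu_0)$, with the Hilbert-Schmidt norm for matrices, and $P^0_s$ acts on vector fields componentwise. The central quantity is
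\[
N=\int_0^t\langle h,P^0_sh\rangle\,\dd s,
\]
a finite-time version of the squared $H^{-1}$-norm of \cite{kv}. By the spectral theorem the integrand is non-negative and non-increasing, and so
\begin{equation}
\label{spectral}
\int_0^t\|P^0_sh\|^2\dd s\le N.
\end{equation}
By the \emph{coupling} we mean the solutions $X$ and $Y$ of \eqref{sde} with drifts $b_0$ and $b$, with the same Brownian motion and with $X_0=Y_0$. We put $Z=Y-X$. Under $\mathbb{P}$ and $\ex$ the starting point has law $\mu_0$, and under $\ex_x$ it equals $x$.

For a law $\nu$ and a kernel $R$ we write $(\nu\otimes R)(\dd x,\dd y)=\nu(\dd x)R(x,\dd y)$. Let $\D_2(P\|Q)=\log\int(\dd P/\dd Q)\,\dd P$ be the R\'enyi divergence of order two. We have $\D\le\D_2$, the map $(P,Q)\mapsto e^{\D_2(P\|Q)}$ is jointly convex, and
\begin{equation}
\label{triangle}
\D(P\|R)\le2\D(P\|Q)+\D_2(Q\|R).
\end{equation}
The last bound follows from $\int f\,\dd P\le\D(P\|Q)+\log\int e^f\dd Q$ with $f=\log(\dd Q/\dd R)$.

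\begin{proof}[Proof of Theorem \ref{thmkl}]
Take $t=\Delta/(2m)$, so that \eqref{smallt} holds. We will show that
\begin{equation}
\label{goal}
N/5\le\KL(b_0,b)\le29mN.
\end{equation}
Then \eqref{main} follows from the bound $N\le3\D(\mu_0\|\mu)$ of Lemma \ref{lemtransport}. Since $\mathcal{E}_s=2\langle u,u-P^0_su\rangle$, the spectral theorem gives $\mathcal{E}_t\le\mathcal{E}_\Delta\le2m\mathcal{E}_t$. Hence \eqref{twosided} follows from \eqref{goal} and Lemma \ref{lemenergy}.

For the upper bound we pass from $P^0_{2t}$ to $P_{2t}$ through the kernel $Q=P^0_tP_t$, which uses the drift $b_0$ on $[0,t]$ and the drift $b$ on $[t,2t]$.

\emph{Step 1: the first half of the interval.} We have $Q(x,\cdot)=\ex_xP_t(X_t,\cdot)$ and $P_{2t}(x,\cdot)=\ex_xP_t(Y_t,\cdot)$. Joint convexity and Lemmas \ref{lemharnack} and \ref{lemcoupling}(3) give
\[
\D_2(Q(x,\cdot)\|P_{2t}(x,\cdot))\le\log\ex_xe^{2|Z_t|^2/t}\le\frac3t\,\ex_x|Z_t|^2.
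\]
By Lemma \ref{lemcoupling}(1),
\begin{equation}
\label{firsthalf}
\int\D_2(Q(x,\cdot)\|P_{2t}(x,\cdot))\,\mu_0(\dd x)\le9N.
\end{equation}

\emph{Step 2: the second half, in reversed time.} Reversibility of both diffusions gives
\begin{equation}
\label{reverse}
\mu_0(\dd x)P^0_t(x,\dd w)P_t(w,\dd y)=e^{2u(y)-2u(w)}\mu_0(\dd y)P_t(y,\dd w)P^0_t(w,\dd x).
\end{equation}
On the product of the probability space of the coupling with $\R^d$, define
\begin{align*}
\widehat{\mathbb{P}}(\dd\omega,\dd x)&=\mathbb{P}(\dd\omega)P^0_t(X_t,\dd x),\\
\widetilde{\mathbb{P}}(\dd\omega,\dd x)&=e^{2u(X_0)-2u(Y_t)}\,\mathbb{P}(\dd\omega)P^0_t(Y_t,\dd x).
\end{align*}
The image of $\widetilde{\mathbb{P}}$ under $(x,Y_t,X_0)$ is the measure \eqref{reverse}. So $\widetilde{\mathbb{P}}$ is a probability measure under which $(x,X_0)$ has law $\mu_0\otimes Q$. Under $\widehat{\mathbb{P}}$ the pair $(x,X_0)$ has law $\mu_0\otimes P^0_{2t}$, because this law is symmetric. By data processing, the chain rule and Lemmas \ref{lemharnack} and \ref{lemcoupling},
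\begin{equation}
\label{secondhalf}
\begin{split}
\D(\mu_0\otimes P^0_{2t}\|\mu_0\otimes Q)&\le\D(\widehat{\mathbb{P}}\|\widetilde{\mathbb{P}})\\
&=2\ex[u(Y_t)-u(X_0)]+\ex\,\D(P^0_t(X_t,\cdot)\|P^0_t(Y_t,\cdot))\\
&\le4N+6N.
\end{split}
\end{equation}

\emph{Step 3: the upper bound.} Apply \eqref{triangle} for each starting point and integrate with respect to $\mu_0$. By \eqref{firsthalf} and \eqref{secondhalf},
\[
\D(\mu_0\otimes P^0_{2t}\|\mu_0\otimes P_{2t})\le29N.
\]
The two chains started from $\mu_0$ and observed at times $0,2t,\ldots,2mt=\Delta$ therefore have divergence at most $29mN$, by the chain rule and stationarity. Discarding the intermediate observations gives the upper bound in \eqref{goal}.

\emph{Step 4: the lower bound.} Let $(U_0,U_\Delta)$ have law $\mu_0\otimes P^0_\Delta$. Given this pair, draw $(U_t,U_{\Delta-t})$ from the bridge of the diffusion with drift $b$; note that $t\le\Delta-t$. The law $\Gamma$ of $(U_0,U_t,U_{\Delta-t},U_\Delta)$ is unchanged when the order of the coordinates is reversed, and
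\[
\KL(b_0,b)=\D(\Gamma\|\mu_0\otimes P_t\otimes P_{\Delta-2t}\otimes P_t).
\]
Write $\mu_0\otimes R$ for the law of $(U_0,U_t)$ and $\nu\otimes R'$ for the law of $(U_{\Delta-t},U_\Delta)$, so that $\nu$ is also the law of $U_t$. Put
\[
c=\D(\mu_0\otimes R\|\mu_0\otimes P_t),\qquad c'=\D(\nu\otimes R'\|\nu\otimes P_t).
\]
The chain rule and convexity give $c+c'\le\KL(b_0,b)<\infty$. The laws $\mu_0\otimes R$ and $\nu\otimes R'$ are mirror images, so they have the same divergence from the symmetric law $\mu\otimes P_t$. That is, $\D(\mu_0\|\mu)+c=\D(\nu\|\mu)+c'$. Hence
\begin{equation}
\label{lower1}
\KL(b_0,b)\ge2c+\D(\mu_0\|\mu)-\D(\nu\|\mu).
\end{equation}
Let $T$ be the diffeomorphism of Lemma \ref{lemtransport} with $\lambda=1/5$, and compare the law of $(T(U_0),U_t)$ with $\mu\otimes P_t$. Their second marginals are $\nu$ and $\mu$. By data processing, \eqref{triangle} and Lemmas \ref{lemharnack} and \ref{lemtransport},
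\begin{align*}
\D(\nu\|\mu)&\le\D(\mu_0\circ T^{-1}\|\mu)+\int\D(R(x,\cdot)\|P_t(T(x),\cdot))\,\mu_0(\dd x)\\
&\le\D(\mu_0\|\mu)-(2\lambda-3\lambda^2)N+2c+2\lambda^2N.
\end{align*}
Inserting this in \eqref{lower1} gives $\KL(b_0,b)\ge(2\lambda-5\lambda^2)N=N/5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tests}]
We use the bounded statistic that \cite{suresh} analysed for independent data; see also \cite{baraud}. Let $p_1,p_2$ be the densities of $\mu^F_{b_1},\mu^F_{b_2}$. Put $\psi=(p_2-p_1)/(p_1+p_2)$ on $F$ and $\psi=0$ elsewhere, and let $A=\{\sum_{i=0}^n\psi(X_{i\Delta})>0\}$. The number $\tau^2=\int\psi^2(p_1+p_2)$ satisfies $\delta^2\le\tau^2\le2$, and $\int\psi p_1=-\tau^2/2$.

Let $H_F(b,b_1)\le\delta/10$, and let $\nu=\mu_b^F$ have density $p$. Since $|\psi|\le1$, we have $\|\psi\sqrt{p_1}\|_2\le\tau$ and $\|\psi\sqrt p\|_2\le1.1\tau$ in $L_2(\dd x)$. By the Cauchy-Schwarz inequality $|\int\psi(p-p_1)|\le0.21\tau^2$, and so $\nu(\psi)\le-\tau^2/4$. Put $\gamma=\theta/144$, $f=\gamma(\psi+\tau^2/8)1_F$ and $g=e^f-1$. Then
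\[
|f|\le\tfrac54\gamma,\qquad\nu(f)\le-\gamma\tau^2/8,\qquad\nu(f^2)\le2\gamma^2\tau^2.
\]
As $g\le f+f^2$ and $|g|\le2|f|$, we get $|g|\le\theta/2$ and
\begin{equation}
\label{gcond}
\nu(g)+\frac2\theta\nu(g^2)\le-\frac{\gamma\tau^2}{8}+\frac{18\gamma^2\tau^2}{\theta}=0.
\end{equation}
Lemma \ref{lemproduct} gives $\ex_b\exp(\sum_if(X_{i\Delta}))\le1$. If $\sum_i\psi(X_{i\Delta})\ge0$ and $S_n\ge k$, the exponent is at least $\theta k\delta^2/1152$. Markov's inequality proves the first claim. The second follows by exchanging $b_1$ and $b_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmpost}]
We follow the scheme of \cite{ggv}. Let $L_n(b)=\dd P_b^{(n)}/\dd P_{b_0}^{(n)}$, and let $\bar L$ be its average with respect to $\Pi$ conditioned on the set in (a). By Jensen's inequality and \eqref{sample}, $\ex_{b_0}[-\log\bar L]\le88mn\eps^2$. Also $\ex_{b_0}(\log\bar L)^+\le\ex_{b_0}\bar L=1$. Markov's inequality for $(\log\bar L)^-$ gives $P_{b_0}(\bar L<e^{-Mn\eps^2})\le89m/M$. Thus by (a),
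\begin{equation}
\label{evidence}
P_{b_0}\Big(\int L_n\,\dd\Pi<e^{-2Mn\eps^2}\Big)\le\frac{89m}{M}.
\end{equation}

Let $\mathcal{U}$ be the set of drifts in the statement of the theorem. Cover $\mathcal{S}$ by balls as in (b), and keep those that meet $\mathcal{U}$. Their centres $b_j$ satisfy $H_F(b_j,b_0)\ge99\sqrt{M/(\theta\rho)}\,\eps$, which exceeds ten times their radius. Apply Proposition \ref{tests} to each pair $(b_0,b_j)$ with $k=\rho n/2$. This gives events $A_j$ for which both bounds are at most $e^{-3Mn\eps^2}$. For $\Omega=\{S_n\ge k\}\setminus\bigcup_jA_j$ we obtain from (b) and (c) that
\begin{gather*}
P_{b_0}(\Omega^c)\le P_{b_0}(S_n<k)+e^{-2Mn\eps^2},\\
\ex_{b_0}\Big[1_\Omega\int_{\mathcal{U}}L_n\,\dd\Pi\Big]=\int_{\mathcal{U}}P_b(\Omega)\,\Pi(\dd b)\le2e^{-3Mn\eps^2}.
\end{gather*}
Together with \eqref{evidence}, these bound the expected posterior mass of $\mathcal{U}$ by $89m/M+3e^{-M}+P_{b_0}(S_n<k)$, and $3e^{-M}\le2/M$. The last assertion follows from the ergodic theorem.
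\end{proof}

\begin{proof}[Proof of Corollary \ref{corholder}]
In this proof constants may depend on $d,s,B,\Delta$ and $C_1$. Write $\mathcal{H}=\mathcal{H}(s,B)$ and normalise $V_b(0)=0$. Then $|x|/B-C\le V_b(x)\le C(1+|x|^2)$ on $\mathcal{H}$, and $\mathcal{H}\subset\X(dB)$. The function $\Phi(x)=\exp(\sqrt{1+|x|^2}/B)$ satisfies $\mathcal{L}_b\Phi\le-c\Phi+C1_{\{|x|\le C\}}$ uniformly on $\mathcal{H}$. By Theorem 1.4 of \cite{bbcg}, such a Lyapunov inequality implies a Poincar\'e inequality whose constant depends only on $c$, $C$ and the Poincar\'e constant on the ball. With Remark \ref{remwindow} we get $\mathcal{H}\subset\mathcal{P}(\R^d,\Lambda)$ for some $\Lambda$.

The function $q_b=\sqrt{\pi_b}$ and its derivatives up to order $s+1$ are bounded by $Ce^{-c|x|}$. A ball of radius $r$ in $\mathcal{C}^{s+1}([0,1]^d)$ has uniform entropy at most $C(r/\eta)^{d/(s+1)}$ at accuracy $\eta$, see Theorem 2.7.1 of \cite{vw}. Apply this on each cube $j+[0,1]^d$, $j\in\mathbb{Z}^d$, with $\eta$ a small multiple of $\eps e^{-c|j|/2}$, and sum over $j$. The result is
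\begin{equation}
\label{entropy}
\log\mathcal{N}(\eps,\mathcal{H},H)\le C\eps^{-d/(s+1)}.
\end{equation}
Note that $\eps_n^{-d/(s+1)}=n\eps_n^2$. By \eqref{entropy} and Lemma \ref{lemhellinger}, Assumption \ref{standing} holds with $F=\R^d$, $\mathcal{S}=\mathcal{H}$, $\eps=C\eps_n$ and every large $M$. So the posterior contracts at rate $\eps_n$ in $H$. Since $\nabla q_b=bq_b$,
\[
(b-b_0)q_{b_0}=\nabla(q_b-q_{b_0})-b\,(q_b-q_{b_0}).
\]
The difference $q_b-q_{b_0}$ is bounded in $W^{s+1,2}(\R^d)$, and $|b|^{s+1}(q_b-q_{b_0})$ is bounded in $L_2(\dd x)$. Sobolev interpolation for the first term and H\"older's inequality for the second give $\|b-b_0\|_{2,\mu_{b_0}}\le CH(b,b_0)^{s/(s+1)}$. This proves the first claim, with constants that do not depend on $b_0$. For the second, take $\Pi=\sum_{l\ge1}2^{-l}\Pi_l$, where $\Pi_l$ is uniform on a minimal $2^{-l}$-net of $(\mathcal{H},H)$. By \eqref{entropy} it satisfies the mass condition with the same $C_1$ for every $b_0$.

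For the lower bound, put $\delta=n^{-1/(2s+2+d)}$ and
\[
V_\omega(x)=\frac{|x|^2}{2}+a\delta^{s+1}\sum_{j=1}^J\omega_j\phi\Big(\frac{x-x_j}{\delta}\Big),\qquad\omega\in\{0,1\}^J.
\]
Here $\phi\ne0$ is smooth with compact support, and the $J\asymp\delta^{-d}$ summands have disjoint supports in the unit ball. For small $a$ the drifts lie in $\mathcal{H}$, and their invariant densities are uniformly bounded below on that ball. By \eqref{sample} and \eqref{hoeffding}, the laws of the samples have pairwise divergences at most $Ca^2n\delta^{2s+2}\le C'a^2J$. The Varshamov-Gilbert lemma gives $2^{J/8}$ indices whose drifts are $ca\delta^s$ apart in $L_2$ of the unit ball. For small $a$, Fano's inequality (Theorem 2.5 in \citealp{tsybakov}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmminimax}]
Both experiments have the following two properties on $\mathcal{B}$.
\begin{enumerate}[(i)]
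\item The divergence between the laws of the data under $b$ and $b'$ is at most $\alpha nH^2(b,b')$.
\item For $b\ne b'$ there is a test between the balls of radius $H(b,b')/10$ around $b$ and $b'$ with both error probabilities at most $e^{-\beta nH^2(b,b')}$.
\end{enumerate}
For the diffusion, Lemma \ref{lemhellinger}, \eqref{sample} and Proposition \ref{tests} give $\alpha=C(1+K\Lambda)(1+K\Delta)$ and $\beta=\theta/1200$. For independent data, Lemma \ref{lemhellinger} gives $\alpha=C(1+K\Lambda)$. The proof of Proposition \ref{tests} with $\theta=1$ gives $\beta=1/1200$, since \eqref{gcond} and independence replace Lemma \ref{lemproduct}. The rest is the metric argument of \cite{lecam} and \cite{birge06}.

Suppose that accuracy $\eps$ is attained with sample size $n$ in one experiment, and let $\alpha$ refer to that experiment. Put $\eta=2\eps$ and $\kappa=32\alpha n$. Let $\delta\ge\eta$, and let $b_1,\ldots,b_J\in\mathcal{B}$, $J\ge2$, have pairwise distances in $(\delta,4\delta]$. The events that the estimator is within $\eps$ of $\mu_{b_j}$ are disjoint. For some $j\ne1$, the $j$th event therefore has probability at most $1/(4(J-1))$ under $b_1$, and at least $3/4$ under $b_j$. By (i) and data processing,
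\[
16\alpha n\delta^2\ge\tfrac34\log(3(J-1))-\tfrac14\log4\ge\tfrac12\log J,
\]
that is,
\begin{equation}
\label{packing}
\log J\le\kappa\delta^2.
\end{equation}

Let $\mathcal{G}$ be a maximal subset of $\mathcal{B}$ with pairwise distances larger than $\eta$; it is countable. Put $a_j=\kappa4^j\eta^2$ for $j\ge0$. By \eqref{packing}, a closed ball of radius $2^{j+1}\eta$ in $\mathcal{G}$ is covered by at most $e^{a_j}$ closed balls in $\mathcal{G}$ of half that radius. Iterating, it contains at most $e^{4a_j/3}$ points.

Now let $\beta$ refer to the other experiment, and take sample size $n'=\lceil5\kappa/\beta\rceil$ there. For each pair in $\mathcal{G}$, let the test in (ii) declare a winner. The estimator is the first point of $\mathcal{G}$, in some enumeration, that wins against all points at distance larger than $16\eta$ from it; it is arbitrary if there is no such point. Let $b_*\in\mathcal{G}$ be within $\eta$ of the true drift. For $j\ge4$, the probability that $b_*$ loses to some point at a distance in $(2^j\eta,2^{j+1}\eta]$ is at most $e^{4a_j/3-5a_j}\le e^{-3a_j}$. If there is a point at such a distance, then $a_j\ge\log2$ by \eqref{packing}. Hence the total probability is at most $\sum_{i\ge0}2^{-3\cdot4^i}<1/4$. Outside this event $b_*$ qualifies, and every qualifying point is within $16\eta$ of $b_*$. The error is then at most $17\eta=34\eps$. Since $n'=\lceil160\alpha n/\beta\rceil$, both inequalities follow.
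\end{proof}

\appendix
\section{}
\label{appA}

We use the notation from the beginning of Section \ref{proofs}, and $t$ is any positive number satisfying \eqref{smallt}. The first lemma is a form of Wang's dimension-free Harnack inequality, proved by the change of measure of \cite{atw}.

\begin{appxlem}
\label{lemharnack}
For all $x,y\in\R^d$ we have $\D_2(P_t(x,\cdot)\|P_t(y,\cdot))\le2|x-y|^2/t$, and likewise for $P^0_t$.
\end{appxlem}

\begin{proof}
Let $\xi$ solve \eqref{sde} from $x$, and put $\xi'_s=\xi_s+(1-s/t)(y-x)$. Then $\xi'_0=y$, $\xi'_t=\xi_t$ and $\dd\xi'_s=(b(\xi'_s)+a_s)\dd s+\dd W_s$, where $a$ is adapted and $|a_s|\le(K+1/t)|x-y|$. Under the measure with density $E=\exp(-\int_0^ta_s\cdot\dd W_s-\frac12\int_0^t|a_s|^2\dd s)$, the process $\xi'$ solves \eqref{sde} from $y$. By data processing the divergence is at most $\log\ex[1/E]\le t(K+1/t)^2|x-y|^2$.
\end{proof}

\begin{appxlem}
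\label{lemcoupling}
The coupling satisfies
\begin{enumerate}[(1)]
\item $\ex|Z_s|^2\le3tN$ for $s\le t$;
\item $\ex[u(Y_t)-u(X_0)]\le2N$;
\item $\log\ex_xe^{2|Z_t|^2/t}\le3\,\ex_x|Z_t|^2/t$ for every $x$.
\end{enumerate}
\end{appxlem}

\begin{proof}
We have
\begin{equation}
\label{Z}
Z_s=\int_0^sh(X_r)\dd r+\int_0^se_r\,\dd r,\qquad e_r=b(Y_r)-b(X_r),\quad|e_r|\le K|Z_r|.
\end{equation}
By stationarity of $X$,
\begin{equation}
\label{additive}
\ex\Big|\int_0^sh(X_r)\dd r\Big|^2=2\int_0^s(s-r)\langle h,P^0_rh\rangle\,\dd r\le2tN.
\end{equation}
So the finite number $z=\sup_{s\le t}(\ex|Z_s|^2)^{1/2}$ satisfies $z\le\sqrt{2tN}+Ktz$. This gives (1).

By stationarity and Taylor's formula,
\[
\ex[u(Y_t)-u(X_0)]=\ex[u(Y_t)-u(X_t)]\le\ex[h(X_t)\cdot Z_t]+K\ex|Z_t|^2.
\]
The first integral in \eqref{Z} contributes exactly $N$ to $\ex[h(X_t)\cdot Z_t]$. Since $e$ is adapted, the Markov property, (1) and \eqref{spectral} show that the second contributes
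\[
\int_0^t\ex[P^0_{t-r}h(X_r)\cdot e_r]\,\dd r\le K\sqrt{3tN}\int_0^t\|P^0_rh\|\,\dd r\le\sqrt3\,KtN.
\]
The total is at most $(1+\sqrt3Kt+3Kt)N\le2N$, which is (2).

As the noise is additive, $X$ and $Y$ are defined pathwise. Change the starting point by a vector $\xi$ and the driving path by a continuous function $\eta$. By Gronwall's lemma, $X$ and $Y$ change by at most $e^{Kt}(|\xi|+\|\eta\|_\infty)$ on $[0,t]$. Hence $Z_s=\int_0^s(b(Y_r)-b_0(X_r))\dd r$ changes by at most
\begin{equation}
\label{lip}
\ell\,(|\xi|+\|\eta\|_\infty),\qquad\ell=2Kte^{Kt}\le1/9.
\end{equation}
The uniform norm on $[0,t]$ is at most $\sqrt t$ times the Cameron-Martin norm. So for fixed $x$ and $R>0$, the functional $G=\min\{|Z_t|/\sqrt t,R\}$ is $\ell$-Lipschitz in Cameron-Martin directions. We now use Herbst's argument as in \cite{ams}. Put $\varphi(\gamma)=\log\ex_xe^{\gamma G^2}$. The logarithmic Sobolev inequality of \cite{gross} for Wiener measure, $\operatorname{Ent}(f^2)\le2\ex|\nabla f|^2$ with the Cameron-Martin gradient, applied to $f=e^{\gamma G^2/2}$, gives $\gamma\varphi'-\varphi\le2\gamma^2\ell^2\varphi'$. Thus $(1/\gamma-2\ell^2)\varphi(\gamma)$ is non-increasing, and its limit at zero is $\ex_xG^2$. Taking $\gamma=2$ and letting $R\to\infty$ proves (3).
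\end{proof}

The next lemma links $N$ to the invariant laws. We vary the entropy along a push-forward, as in \cite{jko}. The point is that the chosen direction is Lipschitz, so that a step of fixed size can be taken.

\begin{appxlem}
\label{lemtransport}
Let $v=\int_0^tP^0_sh\,\dd s$ and $0<\lambda\le1$. Then $T(x)=x+\lambda v(x)$ is a $\mathcal{C}^1$-diffeomorphism of $\R^d$, $\|v\|^2\le tN$, and
\[
\D(\mu_0\circ T^{-1}\|\mu)\le\D(\mu_0\|\mu)-(2\lambda-3\lambda^2)N.
\]
In particular, $N\le3\D(\mu_0\|\mu)$.
\end{appxlem}

\begin{proof}
The flow of the diffusion is $\mathcal{C}^1$ in the starting point, with Jacobian of operator norm at most $e^{Ks}$. Hence $v\in\mathcal{C}^1$ and $\|\nabla v\|_{op}\le\ell\le1/9$, so $T$ is a diffeomorphism. The bound $\|v\|^2\le tN$ follows from \eqref{spectral}. The components of $v$ lie in the domain of $\mathcal{L}_{b_0}$, with $-\mathcal{L}_{b_0}v=h-P^0_th$. Since $\langle v,h\rangle=N$ and $\langle v,P^0_th\rangle\ge0$,
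\[
\|\nabla v\|^2=2\langle v,h-P^0_th\rangle\le2N.
\]
A change of variables gives
\[
\D(\mu_0\circ T^{-1}\|\mu)-\D(\mu_0\|\mu)=\int\big[2V_b\circ T-2V_b-\log\det(I+\lambda\nabla v)\big]\dd\mu_0.
\]
By Taylor's formula, $2V_b\circ T-2V_b\le-2\lambda b\cdot v+K\lambda^2|v|^2$. For a matrix $A$ with $\|A\|_{op}\le1/2$, the power series of the logarithm and the bound $|\operatorname{tr}A^k|\le\|A\|_{HS}^2\|A\|_{op}^{k-2}$, $k\ge2$, give $-\log\det(I+A)\le-\operatorname{tr}A+\|A\|_{HS}^2$. Finally $\int\operatorname{div}v\,\dd\mu_0=-2\langle b_0,v\rangle$ by integration by parts, which is justified because $v$ and $b_0$ grow at most linearly. So the difference is at most
\[
-2\lambda\langle h,v\rangle+\lambda^2\big(K\|v\|^2+\|\nabla v\|^2\big)\le-2\lambda N+3\lambda^2N.
\]
For the last claim take $\lambda=1/3$ and use that the divergence is non-negative.
\end{proof}

\begin{appxlem}
\label{lemenergy}
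We have $(39/40)^2\mathcal{E}_t\le N\le(41/40)^2\mathcal{E}_t$.
\end{appxlem}

\begin{proof}
Put $f_1(r)=\|P^0_rh\|$ and $f_2(r)=\|\nabla P^0_ru\|$. Then
\[
N=2\int_0^{t/2}f_1^2(r)\,\dd r,\qquad\mathcal{E}_t=2\big(\|u\|^2-\|P^0_{t/2}u\|^2\big)=2\int_0^{t/2}f_2^2(r)\,\dd r.
\]
Let $J_{s,r}$ be the Jacobian of the flow of $X$ from time $s$ to time $r$. We have $\nabla P^0_ru(x)=\ex_x[J_{0,r}^{\top}h(X_r)]$ and $J_{0,r}=I+\int_0^rJ_{s,r}\nabla b_0(X_s)\dd s$. By the Markov property,
\[
\nabla P^0_ru=P^0_rh+\int_0^rP^0_s\big[(\nabla b_0)^{\top}\nabla P^0_{r-s}u\big]\dd s.
\]
Hence $|f_1(r)-f_2(r)|\le K\int_0^rf_2$. In $L_2(0,t/2)$, the norm of $f_1-f_2$ is therefore at most $Kt/2\le1/40$ times that of $f_2$.
\end{proof}

\section{}
\label{appB}

The first lemma is a localised form of the spectral method for exponential inequalities, cf.\ \cite{lezaud}.

\begin{appxlem}
\label{lemproduct}
Let $b\in\mathcal{P}(F,\Lambda)$ and $\nu=\mu_b^F$. Suppose that the measurable function $g$ vanishes outside $F$, that $|g|\le\theta/2$, and that $\nu(g)+2\nu(g^2)/\theta\le0$. Then $\ex_b\prod_{i=0}^n(1+g(X_{i\Delta}))\le1$.
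\end{appxlem}

\begin{proof}
For $f\in W^{1,2}(\mu_b)$, put $a=\nu(f)$ and $\sigma^2=\Var_\nu(f)$. Then
\begin{align*}
\nu(gf^2)&\le a^2\nu(g)+2|a|\sigma\sqrt{\nu(g^2)}+\frac\theta2\sigma^2\\
&\le a^2\Big(\nu(g)+\frac2\theta\nu(g^2)\Big)+\theta\sigma^2\le\frac\Delta2\,\nu(|\nabla f|^2).
\end{align*}
Multiplying by $\mu_b(F)$, we find
\[
\int(1+g)f^2\dd\mu_b\le\int f^2\dd\mu_b+\frac\Delta2\int|\nabla f|^2\dd\mu_b.
\]
Let $\mathcal{M}$ be multiplication by $\sqrt{1+g}$ in $L_2(\mu_b)$. The last inequality says that $\mathcal{M}(I-\Delta\mathcal{L}_b)^{-1/2}$ is a contraction. Since $e^{-x}\le1/(1+x)$ for $x\ge0$,
\[
0\le\mathcal{M}P^b_\Delta\mathcal{M}\le\mathcal{M}(I-\Delta\mathcal{L}_b)^{-1}\mathcal{M}\le I.
\]
The expectation in the lemma is the inner product of $\mathcal{M}1$ and $(\mathcal{M}P^b_\Delta\mathcal{M})^n\mathcal{M}1$. It is therefore at most $\int(1+g)\dd\mu_b\le1$.
\end{proof}

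The last lemma lets us pass from the Hellinger distance to the Kullback-Leibler divergence. For a dimension-free comparison of this kind for Gaussian mixtures, see \cite{leema}.

\begin{appxlem}
\label{lemhellinger}
Let $b_0,b\in\X(K)$, $b_0\in\mathcal{P}(\R^d,\Lambda)$ and $H(b_0,b)\le1$. Then
\[
\D(\mu_{b_0}\|\mu_b)\le C(1+K\Lambda)H^2(b_0,b)
\]
for a numerical constant $C$.
\end{appxlem}

\begin{proof}
We use the notation of Appendix \ref{appA} with $t=1/(20K)$. Put $A=\int\sqrt{\pi_{b_0}\pi_b}=1-H^2(b_0,b)/2$ and $\chi=A^{-2}-1$, so that $\chi\le3H^2(b_0,b)$. The drift $\bar b=(b_0+b)/2$ lies in $\X(K)$, and its invariant law $\bar\mu$ has density $\sqrt{\pi_{b_0}\pi_b}/A$. Direct calculation gives
\[
\D(\bar\mu\|\mu_0)+\D(\bar\mu\|\mu)=-2\log A\le\chi
\]
and $\Var_{\mu_0}(\dd\bar\mu/\dd\mu_0)=\chi$. The latter implies
\begin{equation}
\label{chi}
|\bar\mu(f)-\mu_0(f)|\le\sqrt{\chi\Var_{\mu_0}(f)},\qquad f\in L_2(\mu_0).
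\end{equation}

Define $G\ge0$ by $G^2(x)=\ex_x|Z_t|^2+t^{-1}\int_0^t\ex_x|Z_s|^2\dd s$. Add to the coupling a third solution, with drift $\bar b$, and start all three from $\bar\mu$. Lemmas \ref{lemcoupling}(1) and \ref{lemtransport}, applied to the pairs $(\bar b,b_0)$ and $(\bar b,b)$, give
\[
\int\ex_x|Z_s|^2\,\bar\mu(\dd x)\le18t\big(\D(\bar\mu\|\mu_0)+\D(\bar\mu\|\mu)\big).
\]
Hence $\bar\mu(G^2)\le36t\chi$. By \eqref{lip}, $G$ is Lipschitz with constant $\sqrt2\ell\le3Kt$. So \eqref{chi} and the Poincar\'e inequality for $G^2$ give
\[
\|G\|^2\le36t\chi+6Kt\sqrt{\Lambda\chi}\,\|G\|,
\]
whence $\|G\|^2\le Ct(1+K\Lambda)\chi$. For $s=t$, the middle expression in \eqref{additive} is at least $tN$, because both factors in the integrand are non-increasing. By \eqref{Z} it is at most $2\|G\|^2$. Thus $N\le C(1+K\Lambda)\chi$.

The spectral gap of $-\mathcal{L}_{b_0}$ is at least $1/(2\Lambda)$, so $\mathcal{E}_t\ge2(1-e^{-t/(2\Lambda)})\Var_{\mu_0}(u)$. By Lemma \ref{lemenergy}, $\Var_{\mu_0}(u)\le C(1+K\Lambda)^2\chi$. Since $\dd\bar\mu/\dd\mu_0\propto e^u$, inequality \eqref{chi} gives
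\[
\D(\mu_0\|\bar\mu)\le\D(\mu_0\|\bar\mu)+\D(\bar\mu\|\mu_0)=\bar\mu(u)-\mu_0(u)\le C(1+K\Lambda)\chi.
\]
The identity $\D(\mu_0\|\mu)=2\D(\mu_0\|\bar\mu)-2\log A$ completes the proof.
\end{proof}

\end{document}
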